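# Highlights

Claude

*Autonomous unpublished manuscript*

- A lower bound for all deterministic methods built on residuals and spectrally equivalent preconditioners, valid arbitrarily close to a semismooth solution
- An accelerated quasi-Newton iteration whose factor is the best possible bound in terms of $Q\sqrt\kappa$
- Exact worst-case factors of the undamped and line-search iterations, realized in von Mises plasticity with general preconditioners

# Sharp local convergence factors for deterministic quasi-Newton variable preconditioning of nonsmooth operators, with examples in elasto-plasticity

## Abstract

For smooth elliptic operators, quasi-Newton/variable preconditioning (QNVP) converges locally with a factor $Q$ that depends only on the quality of the preconditioners. We determine what replaces this factor for strongly semismooth potential operators with ellipticity ratio $\kappa$. The governing quantity is $\omega=Q\sqrt\kappa$. We construct an accelerated QNVP iteration whose local factor $\rho$ solves $\rho=\omega(1-\rho)\sqrt{1+\rho}$. Conversely, let $\kappa>2$. No deterministic method using energies, residuals and preconditioners can guarantee, independently of the dimension, a factor below the one obtained by replacing $\omega$ with $Q\sqrt{(\kappa-2)/(1+10Q^2)}$. Hence $\rho$ is the best bound in terms of $\omega$. The semismooth Newton method solves our examples in one step. We also find the exact worst-case factors of the undamped and line-search iterations, and realize them in elasto-plasticity with suitable admissible preconditioners.

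**Keywords:** nonlinear operator equation, semismoothness, variable preconditioning, lower complexity bound, elasto-plasticity

**MSC:** 47J05, 65J15, 65Y20, 74C05

## 1. Introduction

We study how fast an equation

$$F(u^*)=0 \tag{1.1}$$

in a real Hilbert space $H$ can be solved near its solution. The operator $F$ is elliptic and semismooth [3], and its generalized derivative $F^o$ is known only up to spectral equivalence. This is the setting of the quasi-Newton/variable preconditioning (QNVP) method

$$u_{n+1}=u_n-B_n^{-1}F(u_n),\qquad (1-Q)B_n\le F^o(u_n)\le(1+Q)B_n. \tag{1.2}$$

The step length has been absorbed into $B_n$, so spectral bounds $m\le M$ correspond to $Q=(M-m)/(M+m)$.

For smooth operators the local factor is $Q$, whatever the ratio $\kappa$ of the ellipticity bounds [2]. Karátson, Sysala and Béreš [1] extended the method to nonsmooth operators. They obtain the factor $\kappa Q$ [1, Theorem 3], and another bound that depends on how $F^o$ varies near $u^*$ [1, Theorem 4]. For regularized operators they recover $Q$, in a neighbourhood that may depend on the regularization parameter [1, Theorem 2]. This leaves open whether a better proof or a better iteration could remove $\kappa$.

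Our first aim is to find the limit of such improvements. Put $\omega=Q\sqrt\kappa$ and define $\rho(\omega)\in(0,1)$ by

$$\omega=\frac{\rho}{(1-\rho)\sqrt{1+\rho}}. \tag{1.3}$$

This function is increasing, with $\rho\sim\omega$ as $\omega\to0$ and $1-\rho\sim1/(\sqrt2\,\omega)$ as $\omega\to\infty$. For strongly semismooth potential operators we prove the following.

- An accelerated QNVP iteration converges locally with the factor $\rho(\omega)$ (Section 2).
- For $\kappa>2$, no deterministic method that sees only energies, residuals and preconditioners has a dimension-independent factor below $\rho(\omega_-)$, where $\omega_-=Q\sqrt{(\kappa-2)/(1+10Q^2)}$ (Section 3).

The bounds meet as $Q\to0$ with $\omega$ fixed. For every fixed $Q$, they show that the cost per digit grows like $\sqrt\kappa$.

Our second aim concerns the iteration (1.2) itself. Its worst-case factor is exactly $\omega$ without damping, and exactly

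$$\tau=\frac{\omega}{\sqrt{1-Q^2+\omega^2}} \tag{1.4}$$

with line search. Section 4 shows that both values are sharp in the elasto-plastic model of [1], over all preconditioners allowed by (1.2).

For example, let $Q=0.1$ and $\kappa=10^4$. The smooth theory gives the factor $0.1$. In the nonsmooth case (1.2) can diverge, line search gives about $0.995$, and the optimal deterministic factor lies between $0.929$ and $0.933$.

Martínez and Qi [4] found that inexact Newton steps must be more accurate for nonsmooth equations than for smooth ones. Without preconditioners, the optimal factor for strongly convex functions with Lipschitz gradient is $1-\kappa^{-1/2}$ [8,9]. The closest lower bounds known to us concern second-order methods, with exact Hessians [11,12] or with additive Hessian errors (see [13] and its references). They describe a phase in which exact Newton steps are also slow. In our examples one exact Newton step solves the problem from every point, so the whole cost comes from the spectral error $Q$. To our knowledge, neither (1.3) nor a local lower bound of this kind has appeared before.

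## 2. The QNVP method: abstract setting and upper bounds

### 2.1. Assumptions and basic estimates

Fix $\beta_1\ge\beta_2>0$ and $0<Q<1$, and let $\kappa=\beta_1/\beta_2$. For a positive definite operator $A$ we write $\|h\|_A^2=\langle Ah,h\rangle$.

**Assumptions 2.1**

- (B1) $F=J'$ for a functional $J$. The operator $F$ is Lipschitz with constant $\beta_1$ and uniformly monotone with constant $\beta_2$. We normalize $J(u^*)=0$.
- (B2) Each $F^o(u)$ is self-adjoint and $\beta_2I\le F^o(u)\le\beta_1I$.
- (B3) (Strong semismoothness at $u^*$.) There are $L_*\ge0$ and $\delta_*>0$ such that, for $\|e\|\le\delta_*$ and $0\le t\le1$,
$$\|F(u^*+e)-F^o(u^*+e)e\|\le L_*\|e\|^2,\qquad \|F(u^*+te)-tF(u^*+e)\|\le L_*t\|e\|^2.$$
- (B4) Each $B(u)$ is self-adjoint and $(1-Q)B(u)\le F^o(u)\le(1+Q)B(u)$.

**Remark 1.** In [1] strong semismoothness is assumed at every point. In the form used in the proofs there, it reads

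$$\|F(v)-F(u)-F^o(v)(v-u)\|\le L_u\|v-u\|^2\qquad(v\text{ near }u). \tag{2.1}$$

This implies both parts of (B3). Let $f(t)=F(u^*+te)$ and $G(t)=F^o(u^*+te)e$. Wherever the Lipschitz function $f$ is differentiable, (2.1) gives $G(s)\to f'(t)$ as $s\to t$, $s\ne t$. A function has at most countably many removable discontinuities, so $f'=G$ almost everywhere. The first part of (B3) then gives $\|(f(t)/t)'\|\le L_*\|e\|^2$, and integration gives the second.

In the proofs of this section we translate and scale so that $u^*=0$ and $\beta_1=1$, and we take $\delta_*\le1$. The constants in $O(\cdot)$ depend only on the constants of Assumptions 2.1.

**Lemma 1.** *Let $\|u\|,\|v\|\le\delta_*$ and $0\le t\le1$. Put $A=F^o(u)$, $w=u-B(u)^{-1}F(u)$ and $s(u)=\langle F(u),u-F(u)\rangle$.*

(i) *$2J(tu)=t^2\langle F(u),u\rangle+O(\|u\|^3)$ and $\|u\|_A^2=\langle F(u),u\rangle+O(\|u\|^3)$.*

(ii) *$w=\tilde w+O(\|u\|^2)$ with $\|\tilde w\|_A\le Q\|u\|_A$. Hence $\|w\|^2\le\omega^2\langle F(u),u\rangle+O(\|u\|^3)$.*

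(iii) *$s(u)\ge0$, $\|u-F(u)\|\le\|u\|$, and*

$$2t\langle F(u),v-F(v)\rangle\le s(u)+t^2s(v)+O(\|u\|^3+\|v\|^3).$$

*Proof.* (i) Apply (B3) to $J(tu)=\int_0^t\langle F(\sigma u),u\rangle\,d\sigma$ and to $\langle Au,u\rangle$.

(ii) Take $\tilde w=(I-B(u)^{-1}A)u$. The operator $B(u)^{-1}A$ is $A$-self-adjoint with spectrum in $[1-Q,1+Q]$, so $\|\tilde w\|_A\le Q\|u\|_A$. Since $\|B(u)^{-1}\|\le2\kappa$, (B3) gives $w-\tilde w=O(\|u\|^2)$. Finally, $\|\tilde w\|^2\le\kappa\|\tilde w\|_A^2$.

(iii) A convex functional with 1-Lipschitz derivative satisfies [6, Theorem 2.1.5]

$$J(x)\ge J(u)+\langle F(u),x-u\rangle+\tfrac12\|F(x)-F(u)\|^2\qquad(x,u\in H).$$

Adding this inequality for the pairs $(0,u)$ and $(u,0)$ gives $\langle F(u),u\rangle\ge\|F(u)\|^2$, which implies the first two claims. For $x=tv$, part (i) and (B3) give

$$t^2\langle F(v),v\rangle\ge-\langle F(u),u\rangle+2t\langle F(u),v\rangle+\|tF(v)-F(u)\|^2-O(\|u\|^3+\|v\|^3).$$

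Expanding the square gives the third. $\square$

### 2.2. The undamped and damped iterations

**Theorem 1.** *Let Assumptions 2.1 hold and let $u_n$ be close to $u^*$.*

(1) *The step (1.2) satisfies $\|u_{n+1}-u^*\|\le\omega\|u_n-u^*\|+O(\|u_n-u^*\|^2)$.*

(2) *If $u_{n+1}$ minimizes $J$ on the line $u_n-\mathbb R\,B_n^{-1}F(u_n)$, then $J(u_{n+1})\le\big(\tau^2+O(\|u_n-u^*\|)\big)J(u_n)$.*

*Proof.* Use Lemma 1 with $u=u_n$. Statement (1) follows from $\|\tilde w\|^2\le\kappa Q^2\|u\|_A^2\le\omega^2\|u\|^2$.

For (2), write $\tilde w=cu+v$ with $\langle Au,v\rangle=0$. Then $|c|\le Q$ and $\|v\|_A^2\le(Q^2-c^2)\|u\|_A^2$. We have

$$\frac{Q^2-c^2}{(1-c)^2}\le\frac{Q^2}{1-Q^2},$$

since this is equivalent to $(c-Q^2)^2\ge0$. Thus $h=v/(1-c)$ satisfies $\|h\|^2\le\Gamma^2\|u\|_A^2$, where $\Gamma^2=\omega^2/(1-Q^2)$.

For $0\le\sigma\le1$ the search line contains a point $x=(1-\sigma)u+\sigma h+O(\|u\|^2)$. Expand $J$ at $(1-\sigma)u$, where $F$ equals $(1-\sigma)Au+O(\|u\|^2)$. The Lipschitz bound gives

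$$2J(x)\le\big((1-\sigma)^2+\sigma^2\Gamma^2\big)\|u\|_A^2+O(\|u\|^3).$$

The minimum of the bracket is $\Gamma^2/(1+\Gamma^2)=\tau^2$. Lemma 1(i) and $2J(u)\ge\|u\|^2/\kappa$ finish the proof. $\square$

### 2.3. An accelerated iteration

Let $\rho=\rho(\omega)$, $\theta=\rho/(2-\rho)$ and $z_0=u_0$. Define

$$\begin{aligned}
z_{n+1}&=\rho^2\Big(z_n-\frac{F(u_n)}{(1-\rho)\beta_1}\Big)+(1-\rho^2)\big(u_n-B(u_n)^{-1}F(u_n)\big),\\
u_{n+1}&=\theta\Big(u_n-\frac{F(u_n)}{\beta_1}\Big)+(1-\theta)z_{n+1}.
\end{aligned}\tag{2.2}$$

Each step uses one residual and one solve with the variable preconditioner. The scheme and its Lyapunov function are modelled on optimized momentum methods [9,10]. The new ingredients are the QNVP point in the update of $z_n$ and the rescaled inequality of Lemma 1(iii).

**Theorem 2.** *Let Assumptions 2.1 hold. There are $C,\delta>0$, depending only on the constants in these assumptions, such that for $\|u_0-u^*\|\le\delta$ the iteration (2.2) satisfies*

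$$\|u_n-u^*\|\le C\rho(\omega)^n\|u_0-u^*\|\qquad(n\ge0).$$

*Proof.* Write $a=1/(1-\rho)$, $g_n=F(u_n)$, $x_n=u_n-g_n$ and $s_n=s(u_n)$. From (1.3) and (2.2),

$$(1-\rho^2)\omega^2=\rho^2a,\qquad 2z_n=(a+1)u_n-\rho a\,x_{n-1}\quad(n\ge1).$$

Let $n\ge1$ and $\|u_n\|,\|u_{n-1}\|\le\delta_*$. By convexity of $\|\cdot\|^2$ and Lemma 1(ii),

$$\begin{aligned}
\rho^{-2}\|z_{n+1}\|^2&\le\|z_n-ag_n\|^2+a\langle g_n,u_n\rangle+O(\|u_n\|^3)\\
&=\|z_n\|^2+a^2\big(\rho\langle g_n,x_{n-1}\rangle-s_n\big)+O(\|u_n\|^3).
\end{aligned}$$

Apply Lemma 1(iii) with $t=\rho$, $u=u_n$ and $v=u_{n-1}$. For $\mathcal E_n=\|z_n\|^2+\frac12a^2\rho^2s_{n-1}$ we obtain

$$\rho^{-2}\mathcal E_{n+1}\le\mathcal E_n+O(\|u_n\|^3+\|u_{n-1}\|^3). \tag{2.3}$$

Let $d=\|u_0\|$. The first step gives $\mathcal E_1\le C_0^2\rho^2d^2$ for a constant $C_0\ge1$. Put $C=2C_0/(1-\theta/\rho)$, which is positive because $\theta<\rho$. Suppose that $Cd\le\delta_*$ and that $\|u_k\|\le C\rho^kd$ for $k\le n$. Summing (2.3) gives

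$$\rho^{-2(n+1)}\mathcal E_{n+1}\le C_0^2d^2+O\Big(d^3\sum_{k\ge0}\rho^k\Big)\le4C_0^2d^2$$

if $d$ is below a threshold independent of $n$. Hence

$$\|u_{n+1}\|\le\theta\|u_n\|+\|z_{n+1}\|\le\theta C\rho^nd+2C_0\rho^{n+1}d=C\rho^{n+1}d.$$

This completes the induction. $\square$

## 3. A lower bound for all deterministic methods

### 3.1. The class of methods

A *method* is any deterministic rule that produces $u_{n+1}$ from $u_0$, the constants of Assumptions 2.1, and the triples

$$\big(J(u_k),\,F(u_k),\,B(u_k)\big),\qquad k\le n.$$

Every evaluation point counts as an iterate. The operators $B(u_k)$ are known completely, and computation with stored data is free. This covers line searches, Anderson acceleration, nonlinear conjugate gradients, secant updates, deflation, and Newton–Krylov methods based on residual differences. Products with $F^o$ itself are not available.

Throughout this section, $r\in(0,1)$ satisfies

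$$\kappa(1-r)^2>(1+r)^2+\frac{1-Q^2}{Q^2}\,\frac{r^2}{1+r}. \tag{3.1}$$

After multiplying $J,F,F^o,B$ by a constant, we may assume that $\beta_2<1<b<\beta_1$, where (3.1) still holds with $b$ in place of $\kappa$. Then

$$\nu:=b-\frac{(1+r)^2}{(1-r)^2}>0,\qquad \frac{r^2}{\nu(1-r)(1-r^2)}\le\frac{Q^2}{1-Q^2}. \tag{3.2}$$

### 3.2. A model potential

The potential has two parts. The first is the classical tridiagonal chain [5,6]. The second is a homogeneous counterpart of Drori's worst-case function [7].

Let $f_0,f_1,\dots$ be the unit vectors of $\ell^2$, let $\xi=(r^j)_{j\ge0}$, and let $N\in\mathbb N\cup\{\infty\}$. If $N=\infty$, put $Z=\ell^2$. Otherwise put $Z=\operatorname{span}\{f_0,\dots,f_{N-1},\xi\}$ and redefine $f_N$ as the normalized vector $\xi-\sum_{j<N}r^jf_j$. Coordinates in $Z$ refer to this orthonormal basis. In both cases

$$\xi_j=r^j\quad(j<N),\qquad \sum_{j\ge k}\xi_j^2=\frac{r^{2k}}{1-r^2}\quad(k\le N,\ k<\infty).$$

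On $\ell^2$ define $(Dy)_j=(y_j-ry_{j+1})/(1-r)$. Then $\|y\|\le\|Dy\|\le\frac{1+r}{1-r}\|y\|$. The operator $D^*D$ is tridiagonal, and $D^*D\xi$ is a multiple of $f_0$. Let $S$ be its compression to $Z$. With $c=(1-r)/r$, define on $Z$

$$\Psi(y)=\min_{t\ge0}\Big\{\frac c2t^2+\frac12\sum_{j<N}(y_j-t)_+^2\Big\},\qquad \varphi(y)=\frac12\langle Sy,y\rangle+\nu\Psi(y).$$

The function $\Psi$ is the Moreau envelope of $\frac c2\sup_{j<N}(y_j)_+^2$. It is therefore convex, with a 1-Lipschitz derivative. The minimizing $t$ and the derivative are given by

$$ct=\sum_{j<N}(y_j-t)_+,\qquad \Psi'(y)=\sum_{j<N}(y_j-t)_+f_j. \tag{3.3}$$

The active set $\mathcal A=\{j<N:y_j>t\}$ is finite. Let $P_{\mathcal A}$ be the corresponding coordinate projection and $\mathbf 1_{\mathcal A}=\sum_{j\in\mathcal A}f_j$. Then

$$t=t_{\mathcal A}(y):=\frac{\langle\mathbf 1_{\mathcal A},y\rangle}{c+|\mathcal A|},\qquad \Psi'(y)=C_{\mathcal A}y,\qquad C_{\mathcal A}:=P_{\mathcal A}-\frac{\mathbf 1_{\mathcal A}\otimes\mathbf 1_{\mathcal A}}{c+|\mathcal A|},$$

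and $0\le C_{\mathcal A}\le I$. Thus $\varphi$ is positively homogeneous of degree two, and $\varphi'$ is $b$-Lipschitz and uniformly monotone with constant 1.

**Lemma 2.** *Let $k<N$, $\lambda>0$, and $y_j=\lambda\xi_j$ for all $j\ge k$. Then*

$$\varphi'(y)\in\operatorname{span}\{f_0,\dots,f_k\},\qquad \langle\varphi'(y)-y,y\rangle\ge\nu(1-r)\lambda^2r^{2k}.$$

*Proof.* By homogeneity, take $\lambda=1$. The vector $Sy=S(y-\xi)+S\xi$ lies in the stated span. By (3.3), $ct\ge r^k-t$, that is, $t\ge r^{k+1}$. So no index $j>k$ is active, and $\Psi'(y)$ lies in the span too. Finally, $S\ge I$ and

$$\langle\Psi'(y),y\rangle=2\Psi(y)\ge\min_{t\ge0}\{ct^2+(r^k-t)_+^2\}=(1-r)r^{2k}.\qquad\square$$

### 3.3. The lower bound

**Theorem 3.** *Let $r$ satisfy (3.1). Fix a method, a point $u_0\in H$ and a number $d>0$.*

(a) *If $\dim H=\infty$, there is a problem satisfying Assumptions 2.1, with $L_*=0$ and arbitrary $\delta_*$, such that $\|u_0-u^*\|=d$ and*

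$$\|u_n-u^*\|\ge r^n\|u_0-u^*\|\qquad\text{for all }n. \tag{3.4}$$

(b) *If $N\in\mathbb N$ and $\dim H\ge2N+1$, there is such a problem for which (3.4) holds for $n\le N$. Moreover, (2.1) holds at every point, and $F$ is affine near each of $u_0,\dots,u_{N-1}$, with derivative $F^o(u_n)$.*

*In both cases one semismooth Newton step from any point gives $u^*$.*

In (a), the operator $F^o$ is a slant derivative at $u^*$, but it need not be a derivative of $F$ at the iterates. Part (b) removes this reservation on every finite horizon.

*Proof.* Take $N=\infty$ in case (a).

*Step 1: the potential.* We construct orthonormal vectors $q_j\in H$, defining an isometry $U:Z\to H$ by $Uf_j=q_j$. With $\lambda=d/\|\xi\|$ we set

$$u^*=u_0-\lambda U\xi,\qquad \Phi(e)=\varphi(U^*e)+\tfrac12\|e-UU^*e\|^2,\qquad J(u)=\Phi(u-u^*).$$

If $\mathcal A$ is the active set of $U^*e$, then

$$\Phi'(e)=M_{\mathcal A}e,\qquad M_{\mathcal A}=U(S+\nu C_{\mathcal A})U^*+I-UU^*,\qquad I\le M_{\mathcal A}\le bI.$$

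The vectors $q_j$ are chosen by the resisting-oracle technique [5]. Once $u_k$ is known, put $v_k=u_k-u_0$ and choose a unit vector $q_k$ orthogonal to $q_0,\dots,q_{k-1},v_1,\dots,v_k$. Let $P_k$ be the orthogonal projection onto

$$W_k=\operatorname{span}\{q_0,\dots,q_k,v_1,\dots,v_k\}.$$

All later $q_j$ are orthogonal to $W_k$. We must check that the answers at $u_k$, for $k<N$, do not depend on them.

Let $e_k=u_k-u^*=v_k+\lambda U\xi$ and $y=U^*e_k$. Then $y_j=\lambda\xi_j$ for $j\ge k$, and

$$e_k-Uy=v_k-\sum_{j<k}\langle v_k,q_j\rangle q_j,\qquad P_ke_k=v_k+\lambda\sum_{j\le k}\xi_jq_j,\qquad \|(I-P_k)e_k\|^2=\frac{\lambda^2r^{2k+2}}{1-r^2}.$$

By Lemma 2, $g_k=\Phi'(e_k)=U\varphi'(y)+e_k-Uy$ belongs to $W_k$. Both $g_k$ and $\Phi(e_k)$ are independent of the later $q_j$. So is

$$s:=\langle g_k-e_k,e_k\rangle=\langle\varphi'(y)-y,y\rangle\ge\nu(1-r)\lambda^2r^{2k}.$$

*Step 2: the preconditioners.* Put

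$$p=\frac{g_k-e_k}{\sqrt s},\qquad p_1=P_kp,\qquad p_2=(I-P_k)p=-\frac{(I-P_k)e_k}{\sqrt s},\qquad \zeta=\|p_2\|^2.$$

By (3.2), $\zeta\le Q^2/(1-Q^2)$. Define

$$B_k=P_k+p_1\otimes p_1+(1+\zeta)(I-P_k),\qquad A_k=B_k+p_1\otimes p_2+p_2\otimes p_1.$$

The operator $B_k$ is independent of the later $q_j$. We answer $B(u_k)=B_k$ and assign $F^o(u_k)=A_k$. If a point is repeated, we keep the operators first assigned to it.

Let $\Pi$ be the orthogonal projection onto the complement of $W_k\oplus\mathbb Rp_2$. Then

$$A_k=I+p\otimes p+\zeta\Pi,\qquad \Pi p=\Pi e_k=0.$$

Hence $A_ke_k=g_k$. Since $g_k-e_k=(M_{\mathcal A}-I)e_k$ and $0\le M_{\mathcal A}-I\le(b-1)I$, we have $\zeta\le\|p\|^2\le b-1$. Therefore $I\le A_k\le bI$.

It remains to compare $A_k$ with its block diagonal $B_k$. This is a strengthened Cauchy–Schwarz estimate, as in [14]. For $h_1=P_kh$ and $h_2=h-h_1$,

$$|\langle(A_k-B_k)h,h\rangle|=2|\langle p_1,h_1\rangle\langle p_2,h_2\rangle|\le2\sqrt{\frac{\zeta}{1+\zeta}}\,\|h_1\|_{B_k}\|h_2\|_{B_k}\le Q\|h\|_{B_k}^2.$$

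Thus (B4) holds at $u_k$.

All answers are consistent with the final choice of $U$. For every finite $k\le N$,

$$\|e_k\|^2\ge\lambda^2\sum_{j\ge k}\xi_j^2=r^{2k}d^2,$$

which is (3.4). In case (a), put $B=F^o=M_{\mathcal A}$ at all other points. Then $F(u)=F^o(u)(u-u^*)$ everywhere, and $F$ is positively homogeneous about $u^*$. This proves (a).

*Step 3: turning $A_k$ into a true derivative.* Let $N$ be finite. We alter $\Phi$ near the iterates, an idea also used in [11]. Here homogeneity must be preserved, so we work in narrow cones.

Discard repetitions among $e_0,\dots,e_{N-1}$. The remaining vectors lie on distinct rays, because all satisfy $\langle e_k,q_N\rangle=\lambda\xi_N>0$. For fixed $k$ write $e=\sigma e_k/\|e_k\|+v$ with $v\perp e_k$. Choose $\epsilon\in(0,1]$ so that the cones $\{\|v\|\le\epsilon\sigma\}$ for different $k$ meet only at $0$.

Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $\Lambda\ge1$ take the logarithmic cutoff

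$$\chi_k(e)=\eta\Big(\frac1\Lambda\log\frac{\|v\|}{\epsilon\sigma}\Big)\quad(\sigma>0),\qquad \chi_k(e)=0\quad(\sigma\le0),$$

with value 1 on the open ray through $e_k$. It is smooth on $H\setminus\{0\}$ and homogeneous of degree zero. On its support $\|v\|\le\sigma$, so

$$\|\chi_k'\|\le\frac{C}{\Lambda\|v\|},\qquad \|\chi_k''\|\le\frac{C}{\Lambda\|v\|^2},$$

where $C$ depends only on $\eta$.

Put $G_k(e)=\frac12\langle A_ke,e\rangle-\Phi(e)$. Since $A_ke_k=g_k$, both $G_k$ and $G_k'$ vanish on the ray through $e_k$. The derivative $G_k'$ is $2b$-Lipschitz. Hence $\|G_k'\|\le2b\|v\|$ and $|G_k|\le b\|v\|^2$ for $\sigma\ge0$. Define

$$\tilde\Phi=\Phi+\sum_k\chi_kG_k,\qquad J(u)=\tilde\Phi(u-u^*).$$

Near $e_k$ we have $\tilde\Phi(e)=\frac12\langle A_ke,e\rangle$. The value and the derivative at $e_k$ are unchanged, so the method produces the same iterates.

For $\mathcal A\subset\{0,\dots,N-1\}$, let $K_{\mathcal A}$ consist of those $e$ for which $y=U^*e$ satisfies $y_j\ge t_{\mathcal A}(y)$ for $j\in\mathcal A$, and $y_j\le t_{\mathcal A}(y)$ for the other $j<N$. These finitely many closed polyhedral cones cover $H$. On $K_{\mathcal A}\setminus\{0\}$, the function $\tilde\Phi$ and its derivative agree with those of

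$$\Phi_{\mathcal A}(e)=\tfrac12\langle M_{\mathcal A}e,e\rangle+\tfrac12\sum_k\chi_k(e)\langle(A_k-M_{\mathcal A})e,e\rangle.$$

This function is smooth on $H\setminus\{0\}$ and positively homogeneous of degree two. At each nonzero point at most one cutoff contributes. On $K_{\mathcal A}\setminus\{0\}$ we therefore have

$$\Phi_{\mathcal A}''=(1-\chi_k)M_{\mathcal A}+\chi_kA_k+\chi_k'\otimes G_k'+G_k'\otimes\chi_k'+G_k\chi_k''.$$

The first two terms form an operator between $I$ and $bI$. The remaining ones have total norm at most $5Cb/\Lambda$. For large $\Lambda$, it follows that $\beta_2I\le\Phi_{\mathcal A}''\le\beta_1I$ on $K_{\mathcal A}\setminus\{0\}$.

For $e\neq0$ set $F^o(u^*+e)=\Phi_{\mathcal A}''(e)$, with any $\mathcal A$ such that $e\in K_{\mathcal A}$. Set $F^o(u^*)=A_0$. Then $F^o(u_k)=A_k$, and we put $B=F^o$ away from $u_0,\dots,u_{N-1}$. This gives (B2) and (B4).

Every segment avoiding $0$ splits into finitely many pieces, each contained in one cone. Integration along segments, followed by continuity, gives (B1). Euler's identity gives $F(u)=F^o(u)(u-u^*)$. Together with homogeneity, this proves (B3) with $L_*=0$ and the claim about Newton's method.

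Finally, let $u\ne u^*$. For $x$ close to $u$, every cone $K_{\mathcal A}$ containing $x-u^*$ also contains $u-u^*$. Taylor's formula for $\Phi_{\mathcal A}'$ then gives (2.1). $\square$

### 3.4. The optimal factor

Let $\dim H=\infty$. A method *has local factor $r$* if there is a radius $\delta>0$, depending only on the constants of Assumptions 2.1, such that

$$\limsup_{n\to\infty}\|u_n-u^*\|^{1/n}\le r$$

for every such problem and every $u_0$ with $\|u_0-u^*\|\le\delta$. Let $\rho_*(Q,\kappa)$ be the infimum of the local factors of all methods.

**Corollary 1.** *For $0<Q<1$ and $\kappa>2$,*

$$\rho\left(Q\sqrt{\frac{\kappa-2}{1+10Q^2}}\right)\le\rho_*(Q,\kappa)\le\rho\big(Q\sqrt\kappa\big).$$

*In particular, for every $\omega>0$,*

$$\sup_{Q\sqrt\kappa=\omega}\rho_*(Q,\kappa)=\rho(\omega).$$

*Proof.* The upper bound is Theorem 2. For the lower bound we use

$$(1+r)^2\le2(1-r)^2+\frac{11r^2}{1+r}\qquad(0<r<1).$$

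With $x=1/r$ this reads $(x-2)(x-3)+1/x\ge0$. It holds because the product is at least $-1/4$ and is negative only for $2<x<3$.

If $r<\rho(\omega_-)$, then $r^2/(1+r)<\omega_-^2(1-r)^2$. The right side of (3.1) is then smaller than

$$(1-r)^2\big(2+(10+Q^{-2})\,\omega_-^2\big)=\kappa(1-r)^2.$$

Theorem 3(a) gives $\rho_*\ge r$. For the last claim let $Q\to0$ with $\kappa=\omega^2/Q^2$, so that $\omega_-\to\omega$. $\square$

By Theorem 3(b), the same lower bound applies in finite dimensions to every estimate of the form in Theorem 2 whose constants are independent of the dimension. This remains true under (2.1) at all points, and with true derivatives at the iterates.

**Remark 2.** If products with $F^o(u_n)$ are available, $j$ inner Richardson steps replace $Q$ by $Q^j$. For fixed $Q$, about $\log\kappa$ such products per step make $\omega\le1/2$. Without them, the worst-case cost per digit is of order $\sqrt\kappa$. Thus deterministic residual differences cannot replace these products at a comparable cost.

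## 4. The elasto-plastic problem

We now show that Theorem 1 is sharp for the von Mises model of [1, Section 3]. The preconditioners below satisfy the spectral bounds in (1.2). They are not the two particular preconditioners of [1, Section 4].

### 4.1. A layered body in shear

The stress is $T(\varepsilon)=3k\operatorname{vol}\varepsilon+2\mu\operatorname{dev}\varepsilon$. Here $\mu=\mu_0$ if $2\mu_0|\operatorname{dev}\varepsilon|\le Y$, and otherwise

$$\mu=(1-\alpha)\mu_0+\frac{\alpha Y}{2|\operatorname{dev}\varepsilon|}.$$

We take constant material parameters, with $0<\alpha<1$. In the elastic inner product, $\beta_1=1$ and $\beta_2=1-\alpha$ [1, Section 3.3]. Hence $\kappa=1/(1-\alpha)$.

Let $\Omega=(0,1)^2\times(0,m)$ be clamped at $x_3=0$. Let $H$ be a P1 finite element space on any mesh aligned with the layers $j<x_3<j+1$. It contains the shear fields

$$\psi_j(x)=\big(\min\{(x_3-j)_+,1\},0,0\big),\qquad j=0,\dots,m-1.$$

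The strain of $\psi_j$ vanishes outside layer $j$. In that layer it equals a fixed trace-free matrix $\Sigma$ with $|\Sigma|^2=1/2$.

Put $\gamma=Y/(2\mu_0|\Sigma|)$. We prescribe no body force, and the boundary tractions of the constant stress $T(\gamma\Sigma)$. The solution is $u^*=\gamma\sum_j\psi_j$, so every layer is at yield.

Let $\vartheta(t)=1$ for $t\le0$ and $\vartheta(t)=1/\kappa$ for $t>0$. For $|t|<\gamma$,

$$T((\gamma+t)\Sigma)-T(\gamma\Sigma)=2\mu_0\vartheta(t)\,t\,\Sigma,\qquad T^o((\gamma+t)\Sigma)\Sigma=2\mu_0\vartheta(t)\Sigma.$$

We identify $u=u^*+\sum_jy_j\psi_j$ with the vector $y$. If all $|y_j|<\gamma$, then

$$F(u)=F^o(u)(u-u^*),\qquad \langle F^o(u)\psi_i,\psi_j\rangle=\mu_0\vartheta(y_j)\delta_{ij},\qquad 2J(u)=\mu_0\mathcal N(y)^2, \tag{4.1}$$

where $\mathcal N(y)^2=\sum_j\vartheta(y_j)y_j^2$. The function $\mathcal N$ is 1-Lipschitz in the Euclidean norm. We omit the common factor $\mu_0$ below.

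**Lemma 3.** *Let $A$ be self-adjoint and positive definite, $e\ne0$, and $\|w\|_A\le Q\|e\|_A$. There is a self-adjoint $B$ with $(1-Q)B\le A\le(1+Q)B$ and $e-B^{-1}Ae=w$.*

*Proof.* A multiple of an $A$-orthogonal reflection, or of the identity, gives an $A$-self-adjoint operator $R$ with $Re=w$ and $\|R\|_A\le Q$. Take $B=A(I-R)^{-1}$. $\square$

### 4.2. The undamped iteration and its regularization

**Theorem 4.** *Let $m=2$ and $0<r<\omega$. There are starting points arbitrarily close to $u^*$, and admissible preconditioners, for which (1.2) gives*

$$\|u_{n+1}-u^*\|=r\|u_n-u^*\|$$

*as long as the iterates remain in a fixed neighbourhood of $u^*$. If $Q^2>1-\alpha$, there are cycles of length two arbitrarily close to $u^*$.*

*Proof.* Choose $\eta\in(0,1)$ with $r^2(\eta^2+1/\kappa)\le Q^2$. Let $0<\lambda<\gamma$, $y=\lambda(-1,\eta)$ and $w=r\lambda(\eta,-1)$. For the generalized derivative $A$ at $y$,

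$$\|w\|_A^2=r^2\lambda^2(\eta^2+1/\kappa)\le Q^2\|y\|_A^2.$$

By (4.1) and Lemma 3, an admissible step leads from $y$ to $w$. We repeat this with the layers interchanged. If $Q^2>1-\alpha$, then $\omega>1$ and we may take $r=1$. $\square$

**Corollary 2.** *Let $m=2$ and $Q^2>1-\alpha$, and let $F_\epsilon$ be the regularized operator of [1, Section 3]. For all small $\epsilon$, the QNVP iteration for $F_\epsilon$, with suitable admissible preconditioners, has a cycle of length two at distance $O(\epsilon)$ from the solution $u_\epsilon^*$.*

*Proof.* The regularization changes the stress only where $\big|2\mu_0|\operatorname{dev}\varepsilon|-Y\big|\le\epsilon Y$. For our fields this means $|y_j|\le\epsilon\gamma$. The cycle with $\lambda=2\epsilon\gamma/\eta$ is therefore unaffected. Also $\|u_\epsilon^*-u^*\|=O(\epsilon)$, by the proof of [1, Theorem 2]. $\square$

Thus the $\epsilon$-independent factor of [1, Theorem 2] can in general be guaranteed only within a radius of order $\epsilon$.

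### 4.3. The damped iteration

**Theorem 5.** *Let $0<r<\tau$, $n\ge1$ and $m=n+1$. There are starting points arbitrarily close to $u^*$ with the following property. Admissible $B_k$ can be chosen successively so that*

$$J(u_n)\ge r^{2n}J(u_0)$$

*for all damped steps $u_{k+1}=u_k-t_kB_k^{-1}F(u_k)$ that do not increase $J$.*

*Proof.* For $0<q<Q$ put $\Gamma_q=q\sqrt{\kappa/(1-q^2)}$ and $\tau_q=\Gamma_q/\sqrt{1+\Gamma_q^2}$. Choose $q$ and $r_1$ with $r<r_1<\tau_q$. Start from $y^0=\lambda(-1,\eta,\dots,\eta)$, with $\eta>0$ small depending on $n,q,Q,r,r_1$. For small $\lambda$, the energy condition keeps the iterates in the range of (4.1).

Suppose that $k<n$ and $y^k=(p,\lambda\eta,\dots,\lambda\eta)$, where $p\in\mathbb R^{k+1}$ and $\mathcal N(p)\ge\lambda r_1^k$. Put

$$h=(1-q^2)\big(p,\ \Gamma_q\mathcal N(p),\ 0,\dots,0\big).$$

At $y^k$ the last $n-k$ layers have weight $1/\kappa$. For the generalized derivative $A$ at $y^k$ and small $\eta$, this gives

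$$\|y^k-h\|_A\le q\,\mathcal N(p)+\lambda\eta\sqrt n\le Q\|y^k\|_A.$$

By Lemma 3 we may choose $B_k$ with $B_k^{-1}F(u_k)=h$.

Let $\sigma=(1-q^2)t_k$. The first $k+2$ coordinates of $y^{k+1}$ are

$$p_+=\big((1-\sigma)p,\ \lambda\eta-\sigma\Gamma_q\mathcal N(p)\big).$$

Without the term $\lambda\eta$, the ratio $\mathcal N(p_+)/\mathcal N(p)$ equals $\sqrt{(1-\sigma)^2+\sigma^2\Gamma_q^2}$ for $0\le\sigma\le1$. It is at least $\Gamma_q$ for $\sigma>1$ and at least 1 for $\sigma<0$. In every case it is at least $\tau_q$. Hence

$$\mathcal N(p_+)\ge\tau_q\mathcal N(p)-\lambda\eta\ge\lambda r_1^{k+1}$$

for small $\eta$. By induction, $\mathcal N(y^n)\ge\lambda r_1^n\ge r^n\mathcal N(y^0)$, again for small $\eta$. $\square$

## 5. Conclusion

For strongly semismooth potential operators, the worst-case local speed of variable preconditioning is governed by $\omega=Q\sqrt\kappa$.

1. The factor $\kappa Q$ of [1] improves to $\omega$ for the undamped iteration and to $\tau$ with line search. Neither value can be lowered for general admissible preconditioners, even in von Mises plasticity.
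2. The accelerated iteration (2.2) reaches $\rho(\omega)$. No deterministic method using the same information admits a better dimension-independent bound in terms of $\omega$.

For a fixed pair $(Q,\kappa)$, the exact optimal factor remains open within the interval of Corollary 1. The lower bound does not cover randomized methods, nor methods that can also evaluate a smoothed operator.
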